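# Near-Best Rational Least-Squares Approximation from a Single Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching speeds up rational approximation by compressing the null space problem solved at each iteration, but every iteration still reads all $m$ samples. We show that the samples can be sketched once and then discarded. For any $m$ distinct points in the complex plane we construct a sparse random matrix $S$ with $\tilde O(n)$ rows, and tables that depend only on the points. For each fixed data vector $f$, two decoders work from $Sf$ and the tables, each succeeding with probability $0.9$. The first takes $\tilde O(n)$ operations and returns a rational function of degree $\tilde O(n)$ whose 2-norm error is within $1+\varepsilon$ of the best of degree $n$. The second takes $\tilde O(n^5)$ operations and returns degree at most $n$, within a factor $O(\sqrt{n\log m})$. Both bounds carry an additive tolerance $u\|f\|$. Setting up and applying the sketch costs $\tilde O(m)$, whatever the degree. Arithmetic is exact, and $\tilde O$ hides powers of $1/\varepsilon$ and $\log(m\Delta/u)$, where $\Delta$ is the spread of the points. The sketch size is optimal up to these factors, and no such sketch exists for the maximum norm.

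**Keywords:** rational approximation, sketching, null space, randomized algorithm, sparse recovery

**MSC Classification:** 41A20, 65D15, 65F20, 68W20

## 1 Introduction

Rational functions fitted to samples are used in model reduction, nonlinear eigenvalue problems and signal processing. Most fitting methods solve a sequence of null space problems with one row per sample. For $m$ samples and degree $n$, the AAA algorithm [1] costs $O(mn^3)$ operations. Park and Nakatsukasa [2] reduced this to $O(mn\log m+n^4)$ by sketching the null space problem and updating the sketch between iterations. They point out that a very large $m$ is natural when the singularities of the function lie at unknown locations.

For linear least squares, sketching does more. The data are read once, the remaining work is independent of $m$, and the error is provably close to optimal. In [2] only the linearized problem is sketched. Each iteration returns to the samples, and the guarantee concerns the linearized residual.

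In this work we sketch the nonlinear problem itself. Three ideas are involved.

1. On any finite planar set there is one orthonormal basis in which *every* rational function of degree $n$ is numerically $\tilde O(n)$-sparse (Section 3). Polynomials and functions with clustered or multiple poles are included. Sparse recovery then turns the sketch into a piecewise polynomial.
2. A barycentric formula with random weights joins local polynomials into one rational function, losing only a factor $1+\varepsilon$ in the error (Section 4). It works even when the samples fill a two-dimensional region, so that the poles fall among them.
3. The residual of any rational function can be measured and sampled without visiting the data. This lets us reach degree $n$ by a null space iteration whose cost depends on $m$ only through logarithms (Section 5).

### 1.1 Existing work and contribution

Other accelerations of AAA and related methods use Cholesky updates [3], sketched preconditioners [4] or randomly pivoted LU [5]. The methods of [6, 7] reweight the linearized problem to reduce the true least-squares error. In [8, 9] the components of a vector-valued function are sketched, and all sample points are kept. To our knowledge, none of these methods works in one pass or has a near-best error bound for general data.

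The closest precedents are one-dimensional. On an interval, the theorems of Pekarskii and Petrushev relate rational functions to splines with free knots [10]. Damle, Beylkin, Haut and Monzón [11] approximate long one-dimensional signals by passing through a spline and then reducing the degree. Gilbert et al. [12] recover near-best histograms from a sketch by way of wavelets. Chen, Kane, Price and Song [13] recover sums of exponentials from few time samples, with polynomially many terms in the output. General embedding theorems for nonlinear sets [14] do not supply an efficient decoder.

Our contribution is Theorem 2.2. To our knowledge it gives the first near-best rational least-squares algorithms on arbitrary finite planar sets that use one pass and work proportional to $m$, up to logarithms, in the part that touches the data. The factor $1+\varepsilon$ costs a polylogarithmic increase in the degree. At degree $n$ our efficient decoder has the factor $O(\sqrt{n\log m})$. Both results allow an additive tolerance and assume exact arithmetic. The constants are large, and we report no experiments.

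We use several standard tools: sparse recovery [15, 16], multiwavelets on point sets [17, 18], local expansions as in the fast multipole method [19], randomly shifted quadtrees [20] and tree pruning [21]. The formula in Section 4 is a random complex relative of the blending formulas of Shepard [22] and Floater and Hormann [23]. Its random offsets resemble those in [24]. Determinant potentials like the one in Section 5 are familiar from online row sampling [25].

### 1.2 Notation

The sample points are $Z=\{z_1,\dots,z_m\}\subset\mathbb C$, with $m\ge2$. After an affine change of variable, $Z$ lies in the square $[0,1)^2$ and distinct points are at least $1/\Delta$ apart, where $\Delta\ge 2$. We identify a function with its vector of values on $Z$ and write $\|\cdot\|$ for the 2-norm. The set $\mathcal R_n$ consists of the quotients of polynomials of degree at most $n$ that have no pole on $Z$. We write $\operatorname{tail}_k(x)$ for the distance from $x$ to the vectors with at most $k$ nonzero entries.

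Fix $0<\varepsilon,u\le 1/2$ and put
$$L=\log\frac{m\Delta}{\varepsilon u},\qquad \eta=e^{-C_0L},\qquad \ell=\lceil5\log_2(1/\eta)\rceil,\qquad D=\lceil\log_2\Delta\rceil+3.$$
The absolute constant $C_0$ is large enough that the positive powers of $\eta$ appearing below absorb fixed polynomials in $m,\Delta,1/\varepsilon,1/u$ and $L$. Both $\ell$ and $D$ are $O(L)$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides a fixed power of $L/\varepsilon$.

Arithmetic, comparisons, elementary functions and random numbers have unit cost. Gaussian variables are complex and circularly symmetric.

## 2 Problem statement and the algorithm

**Problem 2.1 (Rational least squares).** Given $f\in\mathbb C^m$ and a degree $n$, find a rational function $r$ for which $\|f-r\|$ is comparable with
$$E_n(f)=\inf_{r\in\mathcal R_n}\|f-r\|.$$

We need the following known sketch. It combines the heavy-hitter algorithm of [16] with the coordinate estimates of [15].

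**Theorem 2.1 ([15, 16]).** *For each $k\ge 1$ there is a random matrix $\Phi$ with $m$ columns, $O(k\log m)$ rows and $O(\log m)$ nonzero entries per column, with the following property. For each fixed $x\in\mathbb C^m$, with probability at least $0.99$, one can compute from $\Phi x$ in $k\log^{O(1)}m$ operations a vector $y$ with $O(k)$ nonzero entries such that*
$$\|x-y\|_\infty\le\frac{\operatorname{tail}_k(x)}{\sqrt k},\qquad \|x-y\|\le C\operatorname{tail}_k(x).$$

The complex case follows by treating real and imaginary parts separately. The second inequality follows by applying the first on the support of $y$ and on the $k$ largest entries of $x$. For $k\ge m$ we take $\Phi=I$.

**Algorithm 1.** Sketch-and-solve for rational least squares.

1. From $Z$, build the unitary matrix $U$ and the tables of Section 3.2. Draw $\Phi$ and set $S=\Phi U$.
2. Compute $Sf$ in one pass over the samples.
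3. Recover $y\approx Uf$ by Theorem 2.1. Store $g=U^*y$ as a piecewise polynomial.
4. Approximate $g$ by Algorithm 2 or Algorithm 3.

**Theorem 2.2.** *Let $1\le n\le m$. Step 1 of Algorithm 1 can be carried out in $\tilde O(m)$ operations, giving a matrix $S$ with $O(nL^5/\varepsilon^6)$ rows and $O(L^3)$ nonzero entries per column. For every fixed $f\in\mathbb C^m$, each of the following holds with probability at least $0.9$. The decoders use only $Sf$ and the tables.*

*(a) In $\tilde O(n)$ operations we obtain a rational function $r$ of degree $O(nL^2/\varepsilon^4)$ with*
$$\|f-r\|\le(1+\varepsilon)E_n(f)+u\|f\|.$$

*(b) In $\tilde O(n^5)$ operations we obtain $r\in\mathcal R_n$ with*
$$\|f-r\|\le C\sqrt{n\log m}\;E_n(f)+u\|f\|.$$

*For (b) alone, $O(nL^3)$ rows suffice.*

The proof is completed in Section 6.

**Remark 2.1.** Including the setup, the total cost is $\tilde O(m)$ in (a), for every $n\le m$, and $\tilde O(m+n^5)$ in (b). The tables occupy $\tilde O(m)$ words and do not depend on $f$. The samples may arrive in any order. Changing one sample value, independently of $S$, updates the sketch in $O(L^3)$ operations.

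## 3 Accuracy of the sketch using sparse representations

### 3.1 Partial fractions with bounded terms

A rational function that is bounded on $Z$ can have arbitrarily large partial fractions that cancel. A small change of the function removes this difficulty.

**Lemma 3.1.** *Let $r\in\mathcal R_n$, with $n\le m$ and $|r|\le1$ on $Z$. Draw $w$ uniformly from $[3/\eta,7m/\eta]$ and put $\hat r=wr/(w-r)$. Then $|\hat r-r|\le\eta/2$ on $Z$. With probability at least $1-\eta$,*
$$\hat r(z)=\gamma_0+\sum_i\frac{\gamma_i}{z-a_i},\qquad |\gamma_i|\le\eta^{-3}\operatorname{dist}(a_i,Z)\quad(i\geq1), \tag{3.1}$$
*where the sum has at most $n$ terms. In that case $|\gamma_0|\le2+m\eta^{-3}$.*

*Proof.* On $Z$ we have $|\hat r-r|=|r|^2/|w-r|\le\eta/2$. The rest is trivial for constant $r$, so let $r$ have degree $d\ge1$ as a map of the Riemann sphere.

Its critical values, together with $r(\infty)$, form a set of at most $2n-1$ points. The real $w$ within distance 1 of this set have measure less than $4m$. Hence, with probability at least $1-\eta$, the disc $G=\{|\zeta-w|<1\}$ avoids the set.

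In that case $r^{-1}$ has $d$ finite univalent branches $\psi_i$ on $G$. Their images avoid $Z$, because $|r|\le1$ there. Put $a_i=\psi_i(w)$. By Koebe's one-quarter theorem, $\psi_i(G)$ contains the disc about $a_i$ of radius $|\psi_i'(w)|/4$. Therefore
$$\frac1{|r'(a_i)|}\le4\operatorname{dist}(a_i,Z).$$
The function $\hat r=-w+w^2/(w-r)$ is finite at infinity. Its poles are the $a_i$, which are simple with residues $-w^2/r'(a_i)$. Since $4w^2\le\eta^{-3}$, we obtain (3.1). Evaluating (3.1) at a point of $Z$ bounds $\gamma_0$. ∎

### 3.2 A basis in which rational functions are sparse

For a shift $\sigma\in[0,1)^2$, let $\mathcal T_\sigma$ be the quadtree with root $[0,2)^2-\sigma$ and levels $0,\dots,D$. We keep only the squares that meet $Z$. A square $Q$ has centre $c_Q$ and side $h_Q$. For a polynomial $p$, let $\|p\|_Q$ be the 2-norm of its coefficients in the variable $(z-c_Q)/h_Q$.

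A *partition* is obtained from the root by repeatedly splitting a square into its children. A *piecewise polynomial of size $K$* is a polynomial of degree at most $\ell$ on each square of a partition of $\mathcal T_0$ whose subtree has $K$ nodes.

Given a set $\mathcal A$ of at most $n$ points, call $Q$ *near* if $\operatorname{dist}(c_Q,\mathcal A)\le2h_Q$, and *far* otherwise. Each level has at most $25n$ near squares. Let $\mathcal P_\sigma(\mathcal A)$ be the partition obtained by splitting near squares until level $D$. It requires at most $25nD$ splits and has at most
$$K_0=1+75nD$$
squares.

**Lemma 3.2.** *Let $r\in\mathcal R_n$, with $n\le m$ and $|r|\le M$ on $Z$. There is a set $\mathcal A$ of at most $n$ points with the following property. For every $\sigma$, and every $Q\in\mathcal T_\sigma$ that is far or has level $D$, there is a polynomial $p$ of degree at most $\ell$ such that*
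$$|r-p|\le\eta M\ \text{ on } Z\cap\{|z-c_Q|\le h_Q\},\qquad \|p\|_Q\le\eta^{-4}M.$$

*Proof.* Scale to $M=1$, fix a $w$ for which (3.1) holds, and let $\mathcal A=\{a_i\}$. At level $D$ the disc contains exactly one point of $Z$, and we take $p$ to be the value of $r$ there.

For a far square, let $p$ be the Taylor polynomial of $\hat r$ at $c_Q$. At a point $z\in Z$ of the disc,
$$|\hat r(z)-p(z)|\le\sum_i\frac{|\gamma_i|}{|z-a_i|}\left|\frac{z-c_Q}{a_i-c_Q}\right|^{\ell+1}\le m\eta^{-3}2^{-\ell}\le\frac\eta2.$$
Since $Q$ meets $Z$, we have $\operatorname{dist}(a_i,Z)\le\frac32|a_i-c_Q|$. The $k$th scaled Taylor coefficient of each fraction is therefore at most $\frac32\eta^{-3}2^{-k}$. This gives $\|p\|_Q\le2+4m\eta^{-3}\le\eta^{-4}$. ∎

For $Q\in\mathcal T_0$, let $V_Q\subset\mathbb C^m$ consist of the polynomials of degree at most $\ell$ on $Z\cap Q$, extended by zero. For $Q$ of level less than $D$, let $W_Q$ be the orthogonal complement of $V_Q$ in the sum of the spaces of its children. Then
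$$\mathbb C^m=V_{\rm root}\oplus\bigoplus_QW_Q,\qquad \dim W_Q\le4(\ell+1).$$
Orthonormal bases of these spaces form the columns of a unitary matrix $U^*$. Each point lies in $D+1$ squares, so $U$ has $O(L^2)$ nonzero entries per column.

**Theorem 3.1.** *There are numbers $K_n=O(nL^2)$, increasing in $n\ge1$, such that every $r\in\mathcal R_n$ satisfies*
$$\operatorname{tail}_{K_n}(Ur)\le\eta\sqrt m\,\|r\|.$$

*Proof.* Take $K_n=(100nD+1)(\ell+1)$. The claim is trivial for $n>m$. Otherwise apply Lemma 3.2 with $M=\|r\|$. It gives a piecewise polynomial on $\mathcal P_0(\mathcal A)$ within $\eta\sqrt m\|r\|$ of $r$. This vector is orthogonal to $W_Q$ unless $Q$ was split, so it has at most $K_n$ nonzero coefficients. ∎

We store two tables. The first contains the basis vectors, as polynomials on the relevant squares. Gram–Schmidt on each square computes it in $\tilde O(m)$ operations in total. With it, a combination of $k$ basis vectors becomes a piecewise polynomial of size $O(kD)$ in $\tilde O(k)$ operations.

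The second is a range tree [26], also built in $\tilde O(m)$ operations. For any axis-parallel rectangle $R$ it returns, in $\tilde O(1)$ operations, the moments
$$\sum_{z\in Z\cap R}z^a\bar z^{\,b},\qquad 0\le a,b\le\ell. \tag{3.2}$$

### 3.3 The sketched problem

**Theorem 3.2.** *Let $n\ge1$ and use $k=\lceil4K_{2n}/\varepsilon^2\rceil$ in Algorithm 1, so that $S$ has $O(nL^3/\varepsilon^2)$ rows. Fix $f$ and put $\bar E=E_n(f)+\sqrt\eta\,\|f\|$. With probability at least $0.99$, step 3 takes $\tilde O(n)$ operations and gives a piecewise polynomial $g$ of size $\tilde O(n)$ with*
$$\|f-g\|\le C\bar E,\qquad |\langle f-g,\varphi\rangle|\le\varepsilon\bar E\,\|\varphi\|\quad\text{for all }\varphi\in\mathcal R_{2n}. \tag{3.3}$$

*Proof.* Choose $r_*\in\mathcal R_n$ with $\|f-r_*\|\le E_n(f)+\eta\|f\|$. Then $\|r_*\|\le3\|f\|$, and Theorem 3.1 gives $\operatorname{tail}_k(Uf)\le\bar E$. By Theorem 2.1,
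$$\|U(f-g)\|_\infty\le\bar E/\sqrt k,\qquad \|f-g\|\le C\bar E.$$
Split $U\varphi$ into its $K_{2n}$ largest entries and the remainder. Theorem 3.1 then gives
$$|\langle f-g,\varphi\rangle|\le\bar E\sqrt{K_{2n}/k}\,\|\varphi\|+C\bar E\eta\sqrt m\,\|\varphi\|\le\varepsilon\bar E\|\varphi\|.\qquad∎$$

The bound (3.3) is uniform in $\varphi$. It therefore applies to functions chosen after looking at the sketch.

**Corollary 3.1.** *Suppose (3.3) holds, $d\le n$, and $r\in\mathcal R_n$ satisfies $\|g-r\|\le(1+\varepsilon)E_d(g)+\sqrt\eta\,\|g\|$. Then*
$$\|f-r\|\le(1+C\varepsilon)E_d(f)+C\sqrt\eta\,\|f\|.$$

*Proof.* Let $\|f\|=1$ and $E=E_d(f)+\sqrt\eta\ge\bar E$. Choose $r_*\in\mathcal R_d$ with $\|f-r_*\|\le E$. By (3.3), $\|g\|\le C$ and $\|g-r_*\|\le CE$. Hence
$$\|g-r\|\le\|g-r_*\|+C(\varepsilon E+\sqrt\eta),\qquad\|r-r_*\|\le CE.$$
Since $r_*-r\in\mathcal R_{2n}$,
$$\begin{aligned}\|f-r\|^2&=\|f-r_*\|^2+\|g-r\|^2-\|g-r_*\|^2+2\operatorname{Re}\langle f-g,r_*-r\rangle\\&\le E^2+CE(\varepsilon E+\sqrt\eta).\end{aligned}$$
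Taking square roots proves the claim. ∎

In particular, solving the degree-$n$ problem for $g$ solves it for $f$ within $1+C\varepsilon$, up to the additive term. We now turn to efficient solvers for $g$.

## 4 Decoding in nearly linear time

**Theorem 4.1.** *Let $g$ be a piecewise polynomial of size $K$ and let $1\le n\le m$. In $\tilde O(K+n)$ operations one can compute a rational function $r$ of degree $O(nL^2/\varepsilon^4)$ such that, with probability at least $0.97$,*
$$\|g-r\|\le(1+\varepsilon)E_n(g)+\sqrt\eta\,\|g\|.$$

We normalize $\|g\|=1$. It suffices to prove the bound with $1+C\varepsilon$ and then divide $\varepsilon$ by a constant.

For the analysis, fix $r_*\in\mathcal R_n$ with $\|g-r_*\|\le E_n(g)+\eta$. Let $\mathcal A$ be its set from Lemma 3.2, with $M=3$. Put
$$e_j=|g_j-r_*(z_j)|+4\eta,\qquad\tau=\sum_je_j^2.$$
Then $\eta^2\le\tau\le4$ and $\sqrt\tau\le E_n(g)+5\eta\sqrt m$.

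### 4.1 Choosing the partition

Draw $\sigma$ uniformly from $[0,1)^2$, independently of $g$, and put $\delta=\varepsilon/4800$. For $Q\in\mathcal T_\sigma$, let $Q^+$ be the concentric square of side $(1+2\delta)h_Q$. It lies in the disc $|z-c_Q|\le h_Q$. Define
$$\operatorname{err}(Q)=\min_{\deg p\le\ell}\Big(\sum_{z_j\in Q^+}|g_j-p(z_j)|^2+\eta^{12}\|p\|_Q^2\Big),$$
and let $p_Q$ be the minimizer. Comparing with $p=0$ gives
$$\operatorname{err}(Q)\le 1,\qquad \|p_Q\|_Q\le\eta^{-6}. \tag{4.1}$$
Comparing with the polynomial of Lemma 3.2, and using that $Q$ meets $Z$, gives
$$\operatorname{err}(Q)\le\sum_{z_j\in Q^+}e_j^2\qquad\text{if $Q$ is far or has level $D$}. \tag{4.2}$$

**Algorithm 2.** Fast decoding.

1. Draw $\sigma$.
2. For each power of two $\lambda\in[\varepsilon\eta^2/(2K_0),4]$, start from the root and split every square of level less than $D$ with $\operatorname{err}(Q)>\lambda$. Abandon this $\lambda$ if more than $9DK_0/\varepsilon$ splits occur.
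3. For each remaining $\lambda$, find the partition within the examined subtree that minimizes $\sum_Q(\operatorname{err}(Q)+\lambda)$. This takes one bottom-up sweep.
4. Among the resulting partitions with at most $5K_0/\varepsilon$ squares, let $\mathcal P$ minimize $\sum_Q\operatorname{err}(Q)$.
5. Return the function (4.3) below.

Step 4 always has a candidate, since $\lambda=4$ gives the root.

**Lemma 4.1.** *Steps 1–4 take $\tilde O(K+n)$ operations. With probability at least $0.99$,*
$$\sum_{Q\in\mathcal P}\operatorname{err}(Q)\le(1+3\varepsilon)\tau.$$

*Proof.* We first bound the cost of $\mathcal P_*=\mathcal P_\sigma(\mathcal A)$. Suppose $Q\in\mathcal P_*$ and $z_j\in Q^+\setminus Q$. Then $Q$ is not the root, and its parent is near. Thus $\operatorname{dist}(z_j,\mathcal A)\le6h_Q$. Unless $Q$ has level $D$, it is far, so that $\operatorname{dist}(z_j,\mathcal A)>h_Q$. This leaves at most four possible levels for $Q$, and they do not depend on $\sigma$.

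At each of these levels, $z_j$ lies within $\delta h_Q$ of a grid line with probability at most $4\delta$. It then belongs to at most three enlarged squares besides its own. Consequently
$$\mathbb E\sum_{Q\in\mathcal P_*}\ \sum_{z_j\in Q^+\setminus Q}e_j^2\le48\delta\tau=\frac{\varepsilon\tau}{100}.$$
By Markov's inequality and (4.2), $\sum_{Q\in\mathcal P_*}\operatorname{err}(Q)\le(1+\varepsilon)\tau$ with probability at least $0.99$.

Now consider a value $\lambda\in[\varepsilon\tau/(2K_0),\varepsilon\tau/K_0]$ tried by the algorithm. A point lies in at most four enlarged squares per level. By (4.2), at most $4D\tau/\lambda$ far squares are split. At most $25nD$ near squares are split, so this $\lambda$ is not abandoned.

Form a partition by making only the splits common to this run and $\mathcal P_*$. It has at most $K_0$ squares. Each of them either belongs to $\mathcal P_*$ or has $\operatorname{err}(Q)\le\lambda$. The minimum in step 3 is therefore at most
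$$(1+\varepsilon)\tau+2\lambda K_0\le(1+3\varepsilon)\tau.$$
The minimizer has at most $(1+3\varepsilon)\tau/\lambda\le5K_0/\varepsilon$ squares, so it competes in step 4.

There are $O(L)$ runs, and each examines $\tilde O(n)$ squares. To compute $\operatorname{err}(Q)$, descend the subtree of $g$ through the nodes $R$ that meet $Q^+$, and use (3.2) on $R\cap Q^+$ at its leaves. Charge each pair $(R,Q)$ to the smaller square. A square is charged $O(1)$ times for each level of the other tree. The total cost is $\tilde O(K+n)$. ∎

### 4.2 A random barycentric formula

Cover each $Q\in\mathcal P$ by $O(1/\delta)$ closed discs, with centres $c_i\in Q$ and radii $\rho_i\le h_Q$, such that the open discs of radius $2\rho_i$ lie in $Q^+$. Write $I_Q$ for their index set.

To obtain such a cover, subdivide $Q$ dyadically. Give a subsquare of side $\rho$ the concentric disc of radius $\rho$ as soon as the doubled disc fits in $Q^+$. Only $O(h_Q/\rho)$ subsquares of side $\rho$ fail this test, and none fails once $\rho\le\delta h_Q/2$. Almost surely no centre belongs to $Z$.

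Put $T=\varepsilon^{-2}\log m$ and $N=\lceil2T\rceil+4\ell$. Draw independent standard Gaussians $\xi_i$ and independent offsets $t_Q$, uniform on $[0,T]$. Define
$$r(z)=\frac{\sum_{Q\in\mathcal P}b_Q(z)p_Q(z)}{\sum_{Q\in\mathcal P}b_Q(z)},\qquad b_Q(z)=e^{t_Q}\sum_{i\in I_Q}\xi_i\Big(\frac{\rho_i}{z-c_i}\Big)^N. \tag{4.3}$$
The high power confines the influence of $p_Q$ to $Q^+$. The offsets make it unlikely that two squares have comparable weight at a sample point, which is when the denominator can be small.

*Proof of Theorem 4.1.* There are $O(nL/\varepsilon^2)$ discs and $N=O(L/\varepsilon^2)$. Multiplying the numerator and denominator by $\prod_i(z-c_i)^N$ shows that $r$ has degree $O(nL^2/\varepsilon^4)$. Almost surely it has no pole on $Z$. Writing down (4.3) takes $\tilde O(n)$ operations. From now on, fix a shift for which Lemma 4.1 holds.

*The error at one point.* Condition on the offsets. The numbers $b_Q(z_j)$, for $Q\in\mathcal P$, are independent Gaussians. Let $\pi_{jQ}$ be the variance of $b_Q(z_j)$ divided by the sum of these variances. Put
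$$y_{jQ}=p_Q(z_j)-g_j,\qquad y_j=\sum_Q\pi_{jQ}y_{jQ},\qquad s_j^2=\sum_Q\pi_{jQ}|y_{jQ}-y_j|^2.$$
The Gaussians $\sum_Qb_Q(z_j)(y_{jQ}-y_j)$ and $\sum_Qb_Q(z_j)$ are uncorrelated, hence independent. Therefore
$$r(z_j)-g_j=y_j+s_jX_j,\qquad\mathbb P(|X_j|^2>t)=\frac1{1+t}, \tag{4.4}$$
where $X_j$ is a ratio of independent standard Gaussians.

*Distant squares.* Suppose $z_j\notin Q^+$, and let $x=\min_{i\in I_Q}|z_j-c_i|/\rho_i\ge2$. Some disc of the whole cover contains $z_j$, so the sum of the variances is at least 1. Thus $\pi_{jQ}\le C\delta^{-1}e^{2T}x^{-2N}$.

Also $|z_j-c_Q|/h_Q\le x+1\le x^2$. By (4.1), $|y_{jQ}|^2\le C\ell\eta^{-12}x^{4\ell}$. The choice of $N$ and the bound $2^{-4\ell}\le\eta^{20}$ give
$$\sum_{Q}\sum_{z_j\notin Q^+}\pi_{jQ}|y_{jQ}|^2\le Cm^2\delta^{-1}\ell\eta^8\le\eta\tau. \tag{4.5}$$

*The means.* By convexity, (4.5) and Lemma 4.1,
$$\sum_j|y_j|^2\le\sum_{j,Q}\pi_{jQ}|y_{jQ}|^2\le\sum_Q\operatorname{err}(Q)+\eta\tau\le(1+4\varepsilon)\tau. \tag{4.6}$$

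*The fluctuations.* We have
$$s_j^2=\frac12\sum_{Q\ne Q'}\pi_{jQ}\pi_{jQ'}|y_{jQ}-y_{jQ'}|^2\le\sum_Q2\pi_{jQ}(1-\pi_{jQ})|y_{jQ}|^2.$$
The factor $2\pi_{jQ}(1-\pi_{jQ})$ equals $\partial\pi_{jQ}/\partial t_Q$. Its average over $t_Q\in[0,T]$ is therefore at most $1/T$. Use this when $z_j\in Q^+$, and use (4.5) otherwise. We obtain
$$\mathbb E\sum_js_j^2\le\frac{(1+3\varepsilon)\tau}T+2\eta\tau.$$

By (4.4), with probability at least $0.99$ all $|X_j|^2$ are at most $100m$. Conditionally on the offsets, $\mathbb E\min(|X_j|^2,100m)=\log(1+100m)$. Markov's inequality now shows that, with probability at least $0.98$,
$$\sum_js_j^2|X_j|^2\le100\log(1+100m)\Big(\frac{1+3\varepsilon}T+2\eta\Big)\tau\le C\varepsilon^2\tau.$$
Together with (4.4) and (4.6), this gives $\|g-r\|\le(1+C\varepsilon)\sqrt\tau$. ∎

## 5 Decoding at degree $n$ by updating a null space problem

**Theorem 5.1.** *Let $g$ be a piecewise polynomial of size $K$ and let $1\le n\le m$. In $\tilde O(n^5+n^2K)$ operations one can compute $r\in\mathcal R_n$ such that, with probability at least $0.98$,*
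$$\|g-r\|\le C\sqrt{n\log m}\,\big(E_n(g)+\sqrt\eta\,\|g\|\big).$$

Again let $\|g\|=1$, and now put $\tau=(E_n(g)+\sqrt\eta)^2$. Let $x\in\mathbb C^\nu$, with $\nu=2n+2$, hold the monomial coefficients of two polynomials $p,q$ of degree at most $n$. Define row vectors $A_j,B_j$ by
$$A_jx=g_jq(z_j)-p(z_j),\qquad B_jx=q(z_j).$$
The $A_j$ are the rows of the linearized null space problem. We maintain a matrix $H$, equal to the identity plus the Gram matrix of some weighted rows. A Gaussian vector with covariance $H^{-1}$ takes the place of the trailing singular vector.

### 5.1 The algorithm

We need a subroutine that compresses a rational function $r=p/q$, with $p,q$ coprime, given a bound $M\ge\max_Z|r|$. Apply Lemma 3.1 to $r/M$. The poles of $\hat r$ are the zeros of $wMq-p$. The Schur–Cohn test [27, §6.8] decides in $O(n^2)$ operations whether this polynomial has a zero in a given closed disc, and hence whether a square is near.

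We can therefore build $\mathcal P_0(\mathcal A)$ and the polynomials of Lemma 3.2 in $\tilde O(n^3)$ operations. The result is a piecewise polynomial $\tilde r$ of size $O(nL)$. With probability at least $1-\eta$,
$$\|r-\tilde r\|\le\eta\sqrt m\,M. \tag{5.1}$$

On the common refinement of the partitions of $g$ and $\tilde r$, the moments (3.2) give $\|g-\tilde r\|^2$ in $\tilde O(K+n)$ operations. They also let us draw $j$ with probability proportional to $|g_j-\tilde r(z_j)|^2$. We choose a piece according to its squared norm and descend the tree in the same way.

Put $\Lambda=\eta^{-1/20}$ and $t_{\max}=\lceil Cn^2L^2\rceil$.

**Algorithm 3.** Decoding at degree $n$. Start with $H=I$ and $V=0$, and repeat the following $t_{\max}$ times.

1. Draw a centred Gaussian $x$ with covariance $H^{-1}$, and set $r=p/q$.
2. Compress $r$ to $\tilde r$, using $M=4\Lambda(1+\sqrt V)$.
3. With $v_j=|g_j-\tilde r(z_j)|^2$, set $V=\sum_jv_j$. Stop if $V=0$. Otherwise draw $j$ with probability $v_j/V$.
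4. With $\alpha_j=A_jH^{-1}A_j^*$ and $\beta_j=B_jH^{-1}B_j^*$, update
$$H\leftarrow H+\frac{A_j^*A_j}{\alpha_j+\beta_jv_j}.$$

Return the $r$ that gave the smallest $V$.

Almost surely each pair $p,q$ is coprime and $q$ has no zero on $Z$. The cost is as stated in Theorem 5.1.

### 5.2 Analysis

**Lemma 5.1.** *There is a Hermitian matrix $Y$ with $e^{-CnL}I\preceq Y\preceq e^{CnL}I$ such that*
$$\sum_j\omega_j\le\tau,\qquad\text{where }\ \omega_j=\frac{A_jYA_j^*}{B_jYB_j^*}.$$

*Proof.* Take $r_*\in\mathcal R_n$ with $\|g-r_*\|\le E_n(g)+\eta$, so that $|r_*|\le3$ on $Z$. By Lemma 3.1, it is within $2\eta$ on $Z$ of a partial fraction expansion with $|\gamma_i|\le3\eta^{-3}\operatorname{dist}(a_i,Z)$.

Put $\theta=\eta^5$. For each $z_j$, replace the fractions whose poles are within $\theta$ of $z_j$, if there are any, by one multiple of $\theta/(z-z_j+\theta)$ with the same total value at $z_j$. Altogether this changes each value on $Z$ by at most $12n\Delta\eta^{-3}\theta\le\eta$. The resulting $r_0\in\mathcal R_n$ has all poles at distance at least $\theta$ from $Z$, and $\|g-r_0\|\le E_n(g)+4\eta\sqrt m$.

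Write $r_0=p_0/q_0$, with
$$q_0(z)=\prod_i\frac{z-a_i}{\max(1,|a_i|)}.$$
Then $|q_0|\ge(\theta/3)^n$ on $Z$. The constant term of the expansion and the numbers $|\gamma_i|/\max(1,|a_i|)$ are at most $\eta^{-4}$. Hence the coefficient vector $x_0$ of $(p_0,q_0)$ has norm at most $e^{CnL}$.

Take $Y=x_0x_0^*+e^{-C'nL}I$. Since $\|A_j\|^2\le2(n+1)2^n$, a large enough $C'$ gives $\omega_j\le|g_j-r_0(z_j)|^2+\eta^2$. The sum of these bounds is at most $\tau$. ∎

*Proof of Theorem 5.1.* In any iteration, put
$$\mu_j=\alpha_j/\beta_j,\qquad F=\sum_j\mu_j,\qquad v_j^\circ=|g_j-r(z_j)|^2.$$

*The distribution of the residual.* Given $H$, the ratio $v_j^\circ/\mu_j$ has the form $|a/b|^2$, where $a,b$ are jointly Gaussian with unit variance. Write $a=\gamma b+\sqrt{1-|\gamma|^2}\,b'$, with $b'$ standard and independent of $b$. Then $|a/b|^2\le1+|b'/b|^2$. Interchanging $a$ and $b$ as well, we get for $t\ge1$
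$$\mathbb P(v_j^\circ>t\mu_j)\le1/t,\qquad\mathbb P(v_j^\circ<\mu_j/t)\le1/t. \tag{5.2}$$

Truncating the ratios at $8m$ and applying Markov's inequality gives $\sum_jv_j^\circ\le8F(1+\log 8m)$ with probability at least $3/4$. Also with probability at least $3/4$, the indices with $v_j^\circ<\mu_j/8$ contribute at most half of $F$. Thus the event
$$G:\qquad\sum_j\min(v_j^\circ,\mu_j)\ge\frac{c}{\log m}\sum_jv_j^\circ$$
has probability at least $1/2$, conditionally on the past.

*Accuracy of the compression.* We claim that, with probability at least $0.99$, every iteration satisfies
$$\|r-\tilde r\|\le\eta^{2/3}(1+\|g-r\|). \tag{5.3}$$
By (5.2), except with probability $2mt_{\max}/\Lambda$, all ratios $v_j^\circ/\mu_j$ in all iterations lie in $[1/\Lambda,\Lambda]$. An updated matrix lies between $H$ and $2H$, so $F$ changes by a factor of at most 2. Initially $F=m+1$.

Let $R_t=1+\|g-r\|$ in iteration $t$. This number bounds $\max_Z|r|$. By the previous paragraph, $R_1\le4\Lambda$, and consecutive $R_t$ differ by a factor of at most $\sqrt2\Lambda$. Whenever (5.3) holds, $1+\sqrt V$ is within a factor 2 of $R_t$.

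By induction, the bound $M$ used in iteration $t$ satisfies $R_t\le M\le12\Lambda^2R_t$, and (5.1) then implies (5.3). The total failure probability is at most $t_{\max}(2m/\Lambda+\eta)\le0.01$.

*A potential.* Define
$$\Psi(H)=\log\det H-\nu\log\operatorname{tr}(HY).$$
The arithmetic–geometric mean inequality gives $\Psi(H)\le-\log\det Y$. By Lemma 5.1,
$$\Psi(H)-\Psi(I)\le Cn^2L\qquad\text{for every }H\succ0. \tag{5.4}$$

An update with index $j$ increases $\log\det H$ by $\log\big(1+\mu_j/(\mu_j+v_j)\big)$. Since $Y\preceq\operatorname{tr}(HY)H^{-1}$, it increases $\log\operatorname{tr}(HY)$ by at most
$$\frac{\omega_jB_jYB_j^*}{\beta_jv_j\operatorname{tr}(HY)}\le\frac{\omega_j}{v_j}.$$
Average over $j$, using $\log(1+t)\ge t\log2$ on $[0,1]$. The expected increase of $\Psi$ is at least
$$\frac1{3V}\sum_j\min(v_j,\mu_j)-\frac{\nu\tau}V. \tag{5.5}$$

Suppose that (5.3) holds and $V\ge\eta$. Then the vectors $(\sqrt{v_j})$ and $(\sqrt{v_j^\circ})$ differ in norm by at most $4\eta^{1/6}\sqrt V$. Taking entrywise minima with $(\sqrt{\mu_j})$ does not increase this difference. On $G$, the first term in (5.5) is therefore at least $\kappa=c'/\log m$, for a small constant $c'>0$.

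Put $V_*=4\nu\tau/\kappa$, which is at least $\eta$. Let $t_*$ be the first iteration in which $V\le V_*$ or (5.3) fails, and let $\bar t=\min(t_*,t_{\max})$. In every iteration before $t_*$, (5.5) is at least $\kappa(\mathbf 1_G-1/4)$.

The event $\{t\le t_*\}$ is determined before iteration $t$. Hence $G$ occurs in at least $\mathbb E\bar t/2-1$ of the iterations before $t_*$, in expectation. Summing and applying (5.4) gives
$$\kappa\big(\mathbb E\bar t/4-1\big)\le Cn^2L.$$
Thus $\mathbb E\bar t=O(n^2L^2)$. With a large enough constant in $t_{\max}$, Markov's inequality gives $t_*\le t_{\max}$ with probability at least $0.99$.

With probability at least $0.98$, then, (5.3) holds throughout and some iteration has $V\le V_*$. The returned function satisfies
$$\|g-r\|\le2\sqrt{V_*}+2\eta^{2/3}\le C\sqrt{n\tau\log m}.\qquad∎$$

## 6 Proof of the main theorem and lower bounds

*Proof of Theorem 2.2.* Let $n'=O(nL^2/\varepsilon^4)$, with $n'\geq n$, be the degree bound in Theorem 4.1. Apply Theorem 3.2 with degree $n'$. The matrix $S=\Phi U$ has $O(n'L^3/\varepsilon^2)$ rows and $O(L^3)$ nonzero entries per column. The recovered $g$ has size $\tilde O(n)$.

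For (a), apply Theorem 4.1 to $g$, and then Corollary 3.1 with degrees $n\le n'$. Dividing $\varepsilon$ by a constant gives the stated bound.

For (b), apply Theorem 5.1 to $g$. Then use
$$\|f-r\|\le\|f-g\|+\|g-r\|,\qquad E_n(g)\le E_n(f)+\|f-g\|,$$
together with the first inequality of (3.3). This argument needs Theorem 3.2 only with degree $n$ and $\varepsilon=1/2$, which takes $O(nL^3)$ rows.

In both parts, the terms containing $\sqrt\eta$ total at most $u\|f\|$, and the failure probability is at most $0.04$. ∎

Finally, we show that the sketch cannot be much smaller and that the result does not extend to the maximum norm.

**Theorem 6.1.** *Consider a random linear sketch with $s$ rows and any decoder that returns a vector $r$. Let $\alpha\ge1$.*

*(a) Let $n<m$. If, for every $f$, the bound $\|f-r\|\le\alpha E_n(f)+\|f\|/30$ holds with probability at least $0.9$, then $s>n/2$.*

*(b) Let $m\ge4$. If, for every $f$, the bound*
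$$\|f-r\|_\infty\le\alpha\inf_{\varphi\in\mathcal R_1}\|f-\varphi\|_\infty+\|f\|_\infty/4$$
*holds with probability at least $0.9$, then $s\ge cm/\alpha^2$.*

*Proof.* (a) Let $f$ be a standard Gaussian in the $(n+1)$-dimensional space of polynomials of degree at most $n$ on $Z$. Then $E_n(f)=0$. If $s\le n/2$, the sketch vanishes on a subspace of dimension $d\ge(n+1)/2$. Given the sketching matrix, the component of $f$ in that subspace is independent of the output.

A ball of squared radius $d/100$ in this subspace has Gaussian measure at most $1/4$. Also, $\|f\|^2\le4(n+1)$ with probability at least $3/4$. Thus $\|f-r\|^2>\|f\|^2/800$ with probability at least $1/2$, a contradiction.

(b) Put $b=\sqrt{\log(10m)}$. Let $f$ be a standard Gaussian vector plus a spike of height $h=10\alpha b$ at a uniformly random index $J$. With probability at least $0.9$, the Gaussian part has maximum norm at most $b$. The spike is the limit on $Z$ of $h\theta/(z-z_J+\theta)$ as $\theta\to0$, so the infimum is then at most $b$. A successful output has error at most $3.75\,\alpha b$, and its largest entry identifies $J$. Hence $J$ is found with probability at least $0.8$.

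We may assume that the rows of the sketching matrix are orthonormal. Given the matrix, compare the law of the sketch with its law without the spike. The average relative entropy is at most $h^2s/m$, and this bounds the mutual information between $J$ and the sketch. Fano's inequality gives
$$h^2s/m\ge0.8\log m-\log2,$$
which proves the claim. ∎

## References

[1] Y. Nakatsukasa, O. Sète, L. N. Trefethen. The AAA algorithm for rational approximation. *SIAM J. Sci. Comput.* 40 (2018).

[2] T. Park, Y. Nakatsukasa. A fast randomized algorithm for computing an approximate null space. arXiv:2206.00975.

[3] A. Hochman. FastAAA: a fast rational-function fitter. *IEEE EPEPS* (2017).

[4] E. N. Epperly, T. Park, Y. Nakatsukasa. Fast, high-accuracy, randomized nullspace computations for tall matrices. arXiv:2602.16797.

[5] M. A. Gilles, H. Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344.

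[6] C. K. Sanathanan, J. Koerner. Transfer function synthesis as a ratio of two complex polynomials. *IEEE Trans. Automat. Control* 8 (1963).

[7] M. S. Ackermann, L. Balicki, S. Gugercin, S. W. R. Werner. A refined nonlinear least-squares method for the rational approximation problem. arXiv:2601.19813.

[8] S. Güttel, D. Kressner, B. Vandereycken. Randomized sketching of nonlinear eigenvalue problems. *SIAM J. Sci. Comput.* 46 (2024).

[9] D. Pradovera, R. Hiptmair, I. Perugia. Surrogate modeling of resonant behavior in scattering problems through adaptive rational approximation and sketching. arXiv:2503.10194.

[10] P. P. Petrushev, V. A. Popov. *Rational Approximation of Real Functions.* Cambridge University Press (1987).

[11] A. Damle, G. Beylkin, T. Haut, L. Monzón. Near optimal rational approximations of large data sets. *Appl. Comput. Harmon. Anal.* 35 (2013).

[12] A. C. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, M. J. Strauss. Fast, small-space algorithms for approximate histogram maintenance. *STOC* (2002).

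[13] X. Chen, D. M. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS* (2016).

[14] R. G. Baraniuk, M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.* 9 (2009).

[15] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.* 312 (2004).

[16] K. G. Larsen, J. Nelson, H. L. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS* (2016).

[17] B. Alpert, G. Beylkin, R. Coifman, V. Rokhlin. Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM J. Sci. Comput.* 14 (1993).

[18] H. Harbrecht, M. Multerer. Samplets: construction and scattered data compression. *J. Comput. Phys.* 471 (2022).

[19] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73 (1987).

[20] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45 (1998).

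[21] D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25 (1997).

[22] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference* (1968).

[23] M. S. Floater, K. Hormann. Barycentric rational interpolation with no poles and high rates of approximation. *Numer. Math.* 107 (2007).

[24] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA* (2013).

[25] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX/RANDOM* (2016).

[26] M. de Berg, O. Cheong, M. van Kreveld, M. Overmars. *Computational Geometry*, 3rd ed. Springer (2008).

[27] P. Henrici. *Applied and Computational Complex Analysis*, Vol. 1. Wiley (1974).
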